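# Conservative Quantile Critics Learn the Regularization Path of Conservative Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline distributional algorithm CODAC trains its critic by adding the log-sum-exp penalty of conservative Q-learning (CQL) to a quantile regression loss. Its guarantees concern a surrogate objective, under which each update lowers all quantiles of an action by the same amount. We ask what the actual objective learns. We show that it defines a contraction, and for finite unichain MDPs we compute its fixed point as the horizon $H$ grows. The critical size of the penalty is $1/H$. At this scale the true return divided by $H$ becomes deterministic, but the critic converges to an explicit distribution whose quantiles are the values computed by CQL with different penalty weights. We also determine the gaps between actions, which are smaller by a factor $H$, and hence the actor. For the pinball loss with noisy rewards, this has two consequences. If the CQL value has negative derivative in its weight, optimizing CVaR at level $\xi$ is asymptotically the same as optimizing the mean with a penalty $1/\xi$ times larger. If the penalty is held fixed, however small, the actor converges to the behavior policy.

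## 1 Introduction

An agent that learns from a fixed dataset cannot test its estimates, so it is usually trained to be pessimistic. If it must also manage risk, it needs a pessimistic estimate of the whole return distribution. Conservative offline distributional actor critic (CODAC), due to Ma, Jayaraman and Bastani [12], obtains one by penalizing the quantiles predicted by its critic.

Their analysis combines a Wasserstein loss with a fixed linear penalty. Each update then subtracts a constant from the quantile function of each state-action pair. Their algorithm differs in two ways: it fits the critic by quantile regression, and it applies a log-sum-exp penalty at each quantile level. We ask: *what distribution does this objective learn, and what policy does it produce?*

The answer comes from the interaction of the two terms. Under quantile regression, a penalty shifts the *level* of a quantile. Its effect on the *value* depends on how spread out the critic is, and over many Bellman updates the penalty itself creates that spread.

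We resolve this feedback at long horizons. Let $\alpha$ be the penalty weight and $H$ the horizon. Let $g(t)$ be the long-run value per step that ordinary CQL [11] assigns to the policy when its weight is $t$. For the pinball loss, we prove the following.

- If $\alpha H\to\lambda\in(0,\infty)$, the $\tau$-quantile of the critic is $Hg(t(\tau))+o(H)$ for an explicit function $t(\tau)$. The critic typically has spread of order $H$, even when the return is deterministic (Theorem 3.6).
- Under a nondegeneracy condition, the gaps between actions at level $\tau$ converge to those of CQL with weight $t(\tau)$ (Theorem 3.7). A risk-sensitive actor therefore averages over CQL weights.
- If $\alpha$ is fixed and rewards are noisy, the gaps converge to the log-odds of the behavior policy, whatever the mean rewards are (Theorem 3.8).

The first two results extend to the Huber quantile loss under an explicit condition.

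**Related work.** Unpenalized quantile evaluation is a contraction in the $\infty$-Wasserstein metric [5]. Its stochastic dynamics [15] and statistical efficiency [2] have also been analyzed. Expectile and Huber losses can shrink the learned distribution [9, 14], an effect that appears as a linear term in our limit. To our knowledge, the fixed point of the penalized quantile regression objective has not been studied.

The closest work is by Iwaki and Osogami [8]. Following [12], they model CODAC as a uniform shift. They argue that pessimism should instead scale with the inverse density, and they impose a level-dependent shift using an ensemble. Our results show that CODAC's practical objective already weights its penalty by an inverse density, namely the critic's own. Eysenbach et al. [7] show that a scalar critic trained with a cross-entropy loss and regularization coefficient one is equivalent to one-step RL. The collapse to the behavior policy that we find occurs at every fixed coefficient and is caused by the horizon.

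Our proofs adapt several classical ideas: monotonicity of minimizers of submodular functions [16], nonexpansiveness of order-preserving maps [3], convergence of monotone schemes [1], perturbed test functions [6], and oscillation decay through Harnack inequalities [10]. We prove the versions that we need.

## 2 Background

**Offline RL.** Consider an MDP with finitely many states and actions, discount factor $\gamma$, and horizon $H=1/(1-\gamma)$. We write $i=(s,a)$ for a state-action pair, and $j\sim i$ if two pairs have the same state. A step from $i$ produces a reward $r$ with mean $\bar r_i$ and, independently, a next pair $i'=(s',a')$. The action $a'$ is drawn from the policy $\pi$ being evaluated. Let $P$ be the resulting transition matrix on pairs, and let $\beta_i=\beta(a\mid s)$ be the behavior policy. The MDP may be the true one or one estimated from data.

**Conservative Q-learning.** The CQL penalty at state $s$ is
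$$\Lambda_s(z)=\log\sum_a e^{z_{s,a}}-\sum_a\beta_{s,a}z_{s,a}\ \ge 0 .$$
Its derivative in $z_i$ is $\beta_ic_i(z)$, where
$$c_i(z)=\frac{e^{z_i}}{\beta_i\sum_{j\sim i}e^{z_j}}-1 .$$
CQL with weight $t\ge0$ minimizes $t\Lambda_s$ plus half the $\beta$-weighted squared Bellman error. Its fixed point $V$ therefore satisfies
$$V+t\,c(V)=\bar r+\gamma PV. \tag{1}$$

**Distributional RL.** A critic is a family of bounded measurable functions $\theta_i:(0,1)\to\mathbb R$, where $\theta_i(\tau)$ estimates the $\tau$-quantile of the return [4]. Its Bellman target is $Y_i=r+\gamma\theta_{i'}(U)$, with $U$ uniform on $(0,1)$. The quantile regression loss is
$$\mathcal L_\kappa(\delta;\tau)=|\tau-\mathbf 1(\delta<0)|\,h_\kappa(\delta).$$
Here $h_\kappa(\delta)=\delta^2/(2\kappa)$ for $|\delta|<\kappa$, and $h_\kappa(\delta)=|\delta|-\kappa/2$ otherwise. This is the *pinball loss* if $\kappa=0$ and the *Huber quantile loss* if $\kappa>0$.

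Without function approximation, the objective in Section 4 of [12] separates over states and levels. For $\alpha>0$, it gives the update
$$(\mathcal C\theta)_{s,\cdot}(\tau)=\operatorname*{arg\,min}_z\Big\{\alpha\Lambda_s(z)+\sum_a\beta_{s,a}\,\mathbb E\,\mathcal L_\kappa(Y_{s,a}-z_{s,a};\tau)\Big\}. \tag{2}$$

## 3 Conservative quantile regression for policy evaluation

We make two assumptions throughout.

**Assumption 3.1.** Rewards satisfy $|r|\le R$, and $b:=\min_i\beta_i>0$.

**Assumption 3.2.** The MDP is unichain, i.e., every policy induces a single recurrent class.

Our first result describes one update. Let $N_\tau$ be an independent variable that is uniform on $[0,\kappa]$ with probability $1-\tau$, and uniform on $[-\kappa,0]$ otherwise. Its mean is $\kappa(\frac12-\tau)$. Put $G_i(x,\tau)=\Pr(Y_i+N_\tau\le x)$.

**Lemma 3.3.** *A vector $z$ minimizes (2) if and only if, for all pairs $i$ at $s$,*
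$$G_i(z_i-,\tau)\le\tau-\alpha c_i(z)\le G_i(z_i,\tau). \tag{3}$$
*There is a least minimizer, which we take as the definition of $\mathcal C\theta$.*

**Lemma 3.4.** *Each $(\mathcal C\theta)_i$ is nondecreasing, and $\mathcal C$ is a $\gamma$-contraction in the supremum norm. Its fixed point is bounded by $BH$, where $B=R+\kappa+\log(1/b)$. It lies within $\kappa H$ of the fixed point for $\kappa=0$.*

Both lemmas are proved in Appendix A.1. From now on, $\theta$ denotes the fixed point.

For $\kappa=0$, (3) says that $\theta_i(\tau)$ is a quantile of the target at level $\tau-\alpha c_i$. Heuristically, this lowers its value by $\alpha\theta_i'(\tau)c_i$, which is the CQL correction with weight $\alpha\theta_i'(\tau)$. We therefore need to understand CQL at all weights.

**Lemma 3.5.** *For each $t\ge0$, the equation*
$$Q+g\mathbf 1+t\,c(Q)=\bar r+PQ \tag{4}$$
*has a solution $(g(t),Q_t)$, unique up to adding a constant to $Q_t$. With one coordinate of $Q_t$ set to zero, the solution is smooth in $t$. Every solution of (1) satisfies $V/H\to g(t)\mathbf 1$ as $\gamma\to1$. The value $g(0)$ is the average reward of $\pi$, and as $t\to\infty$,*
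$$g(t)\to g(\infty):=\sum_{s,a}d_\beta(s)\Big[\beta_{s,a}\bar r_{s,a}+\big(\pi(a\mid s)-\beta_{s,a}\big)\log\beta_{s,a}\Big],$$
*where $d_\beta$ is the stationary state distribution of $\beta$.*

The proof is in Appendix A.2. We call $(g(t),Q_t)$ the *regularization path*. The function $g$ is not assumed to be monotone.

Next, we construct the limit. Fix $\lambda\in(0,\infty)$. For $t_0\ge0$, let $T_{t_0}(x)=\inf\{t\ge t_0:g(t)=x\}$, with $\inf\emptyset=\infty$, and put
$$M(t_0)=\int_{\mathbb R}\frac{dx}{T_{t_0}(x)/\lambda+\kappa}=\int_{t_0}^\infty\frac{\lambda\,(\max_{[t_0,t]}g-\min_{[t_0,t]}g)}{(t+\lambda\kappa)^2}\,dt .$$
The second expression follows from Fubini's theorem. It shows that $M:[0,\infty)\to[0,\infty]$ is continuous, nonincreasing, and tends to zero.

Let $t_*=\min\{t:M(t)\le1\}$ and $T=T_{t_*}$. Define the probability measure
$$\nu(dx)=\frac{dx}{T(x)/\lambda+\kappa}+\big(1-M(t_*)\big)\,\delta_{g(t_*)}(dx). \tag{5}$$
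Let $v$ be its quantile function, and set $t(\tau)=T(v(\tau))$.

The atom in (5) is absent exactly when $M(0)\ge1$. For $\kappa=0$, this holds for every $\lambda$ if $g'(0)\ne0$. For $\kappa>0$, it holds for all large $\lambda$ if the range of $g$ is longer than $\kappa$.

Consider any sequence $\gamma_n\to1$, $\pi_n\to\pi$, $\alpha_n>0$ with
$$\alpha_nH_n\to\lambda\in[0,\infty].$$
The rewards, dynamics, $\beta$ and $\kappa$ stay fixed. Let $\theta^n$ be the fixed points. The path $(g,Q_t)$ refers to $\pi$.

**Theorem 3.6 (values).** *The following hold for all pairs $i$ and all $\tau\in(0,1)$.*

*(a) If $0<\lambda<\infty$, and $\kappa=0$ or $M(0)\ge1$, then*
$$\theta^n_i(\tau)/H_n\ \to\ u(\tau):=g(t(\tau))+\kappa\big(\tfrac12-\tau\big),$$
*locally uniformly in $\tau$.*

*(b) If $\lambda\in\{0,\infty\}$, then $\limsup_n|\theta_i^n(\tau)/H_n-g(\lambda)|\le\kappa/2$.*

The proof is in Appendix A.3. The limit solves $u=g(\lambda u')+\kappa(\frac12-\tau)$ almost everywhere. For $\kappa=0$, so does the constant $g(0)$, which is the limit of the true return divided by $H$. The theorem identifies which solution the algorithm selects.

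For the pinball loss, Theorem 3.6 covers every scaling of $\alpha$. If $g'(0)\neq0$ and $g(\infty)\ne g(0)$, the critic is correct to order $H$ if and only if $\alpha H\to0$. By contrast, the surrogate of [12] with the squared Wasserstein loss moves the quantiles by $O(\alpha H)$. It is therefore correct to that order whenever $\alpha\to0$.

The limit $u$ is the same for all actions, so it does not determine the policy. Our second theorem resolves the differences between actions.

**Theorem 3.7 (gaps).** *Suppose that $0<\lambda<\infty$ and $M(0)\ge1$. If $\kappa=0$, suppose also that the support of each reward distribution contains a nondegenerate interval. Then for all pairs $i,j$,*
$$\int_0^1\Big|\theta^n_i(\tau)-\theta^n_j(\tau)-\big(Q_{t(\tau)}(i)-Q_{t(\tau)}(j)\big)\Big|\,d\tau\to0 .$$

The proof is in Appendix A.5. It traps the critic's distribution functions between two nearly parallel lines, and shows that mixing closes the distance between the lines.

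Finally, we consider a penalty that does not shrink with the horizon.

**Theorem 3.8 (fixed penalty).** *Let $\kappa=0$, fix $\alpha>0$, and suppose that every reward has positive variance. Then for all $i\sim j$,*
$$\lim_{\gamma\to1}\ \sup_\pi\ \sup_{\tau\in(0,1)}\Big|\theta_i(\tau)-\theta_j(\tau)-\log\frac{\beta_i}{\beta_j}\Big|=0 .$$

The proof is in Appendix A.6.

## 4 Conservative quantile regression for actor critic

Let $\chi$ be a bounded probability density on $(0,1)$. The uniform density gives the mean, and the uniform density on $(0,\xi)$ gives $\mathrm{CVaR}_\xi$. The actor loss in Algorithm 1 of [12] is minimized by
$$\pi^\chi(a\mid s)\propto\exp\int_0^1\theta_{s,a}(\tau)\chi(\tau)\,d\tau .$$
This policy depends only on the gaps, so Theorem 3.7 determines its limit.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.7, $\pi^\chi$ converges to the policy proportional to $\exp\int_0^1Q_{t(\tau)}(s,a)\chi(\tau)\,d\tau$.*

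Thus the risk measure chooses how to average over the regularization path. The choice is especially simple when a larger weight always makes CQL more conservative.

**Corollary 4.2.** *Suppose in addition that $g$ is strictly decreasing. Then the $\mathrm{CVaR}_\xi$ actor with parameters $(\alpha_n,\kappa)$ and the risk-neutral actor with parameters $(\alpha_n/\xi,\xi\kappa)$ have the same limit.*

*Proof.* Here $T=g^{-1}$ on $(g(\infty),g(t_*)]$, so $t(\tau)$ is determined by
$$\tau=\int_{t(\tau)}^\infty\frac{-g'(p)}{p/\lambda+\kappa}\,dp. \tag{6}$$
Replacing $(\lambda,\kappa)$ by $(\lambda/\xi,\xi\kappa)$ multiplies $M(0)$ by $1/\xi$ and replaces $t(\tau)$ by $t(\xi\tau)$. Now apply Corollary 4.1. ∎

Theorem 3.8 immediately gives the following.

**Corollary 4.3.** *Under the hypotheses of Theorem 3.8, $\pi^\chi\to\beta$ as $\gamma\to1$, uniformly over $\chi$ and the evaluated policy. In particular, any sequence of actor-critic equilibria converges to $\beta$.*

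Strong risk aversion causes a similar collapse at every horizon, for both losses.

**Proposition 4.4.** *For any $\gamma$ and $\kappa$, if $\xi\le\alpha b/2$, the $\mathrm{CVaR}_\xi$ actor satisfies $|\log(\pi^\chi/\beta)|\le2\xi/(\alpha b)$.*

*Proof.* Write $c_i=c_i(\theta(\tau))$. By (3), $c_i\le\tau/\alpha$ for all $i$. Since $\sum_{j\sim i}\beta_jc_j=0$, we get $|c_i|\le\tau/(\alpha b)$. Hence $|\log(1+c_i)|\le2\tau/(\alpha b)$ for $\tau\le\xi$. The actor is proportional to $\beta_i\exp(\xi^{-1}\int_0^\xi\log(1+c_i)\,d\tau)$, and this exponent has absolute value at most $\xi/(\alpha b)$. ∎

## 5 Examples

### 5.1 Spread without risk

**Task.** Take one state and two actions with mean rewards $\pm\Delta/2$, where $\Delta>0$. Let $\beta$ be uniform, let $\pi$ choose the better action with probability $q>1/2$, and let $\kappa=0$.

**Results.** By (4), the CQL gap $d$ at weight $t$ solves $d+2t\tanh(d/2)=\Delta$, and $g=(q-\frac12)d$. By (6), $u(\tau)=(q-\frac12)d_\tau$, where
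$$\tau=\lambda(2q-1)\int_0^{d_\tau}\frac{\tanh(y/2)}{\Delta-y}\,dy .$$
If $q=1$ and the rewards are deterministic, the true return is a constant. The normalized critic nevertheless converges to a distribution with a density. Its lowest quantiles approach the average reward of the behavior policy.

### 5.2 Overestimation without reward

**Task.** Take one state, zero rewards, $\beta=(0.9,0.1)$, $\pi=(1,0)$ and $\kappa=0$.

**Results.** Here $g(0)=0$ and $g(\infty)=0.1\log9$. For every fixed $\alpha>0$, each quantile of the critic is $(0.1\log 9+o(1))H$. The corresponding error of CQL is $(g(\alpha)+o(1))H$, and $g(\alpha)\to0$ as $\alpha\to0$. This does not contradict the lower bound in [12], which assumes the surrogate loss and a positive penalty coefficient.

## 6 Conclusion

At long horizons, with a penalty of order $1/H$, the quantile level of a conservative critic indexes the strength of CQL regularization. To leading order, the learned distribution depends on the rewards only through their means.

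The experiments in [12] use $H=100$ and initial effective penalty weights between $0.01$ and $10$, so $\alpha H$ is not small there. They also report that smaller penalties work better on risk-sensitive tasks. Corollary 4.2 suggests one possible reason, but we have not tested it.

Our results concern exact tabular updates with a continuum of quantile levels, and the limit theorems give no rates. They do not cover neural critics or a learned $\alpha$. For the Huber loss with $M(0)<1$ or $\lambda\in\{0,\infty\}$, we locate the normalized critic only to within $\kappa$, and we do not determine the limiting actor.

## A Proofs

We use three properties that follow from the formula for $c$.

- **(C1)** Adding a constant to $z$ at a state does not change $c$. Also, $c(\log\beta)=0$, $0<1+c_i\le1/b$, and $\sum_{j\sim i}\beta_jc_j=0$.
- **(C2)** If $i$ maximizes $z-w$ at its state, then $c_i(z)\ge c_i(w)$. Equality holds only if $z-w$ is constant at that state.
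- **(C3)** If $j\sim i$ and $c_j(z)<c_i(z)$, then $z_j<z_i+\log(1/b)$.

By Assumption 3.2, some pair $i_0$ is reachable from every pair under $\pi$. Positive entries of $P$ stay bounded below under $\pi_n$ for large $n$. We often omit the index $n$.

### A.1 Proof of Lemmas 3.3 and 3.4

The right derivative of $x\mapsto\mathbb E\mathcal L_\kappa(Y_i-x;\tau)$ is
$$(1-\tau)\Pr(Y_i+\kappa U'\le x)-\tau\Pr(Y_i-\kappa U'>x)=G_i(x,\tau)-\tau, \tag{7}$$
where $U'$ is an independent uniform variable. So (3) is the optimality condition of the convex problem (2).

The objective is coercive. Moreover, $\Lambda_s$ is strictly convex along every nonconstant direction. The minimizers therefore form a compact segment parallel to $\mathbf 1$, which proves Lemma 3.3.

**Lemma A.1.** *Let $z$ be the least minimizer at $(s,\tau)$.*

*(a) If $G_i(w_i,\tau)+\alpha c_i(w)\ge\tau$ for all $i$ at $s$, then $z\le w$.*

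*(b) If $G_i(w_i-,\tau)+\alpha c_i(w)<\tau$ for all $i$ at $s$, then $z\ge w$.*

*Proof.* For (a), suppose that $z-w$ has a positive maximum at $i$. By (3) and (C2),
$$\tau\ge G_i(z_i-,\tau)+\alpha c_i(z)\ge G_i(w_i,\tau)+\alpha c_i(w)\ge\tau .$$
Equality forces $z-w$ to be constant, so the display applies to every $i$ at $s$. Then $w$ satisfies (3), contradicting that $z$ is least.

For (b), a positive maximum of $w-z$ at $i$ would give
$$\tau\le G_i(z_i,\tau)+\alpha c_i(z)\le G_i(w_i-,\tau)+\alpha c_i(w)<\tau. \qquad∎$$

The left side of (7) is nonincreasing in $\tau$ and in $Y_i$. By part (a), $\mathcal C\theta$ is nondecreasing in $\tau$ and $\mathcal C$ preserves order. Since $\mathcal C(\theta+m)=\mathcal C\theta+\gamma m$ for constants $m$, it is a $\gamma$-contraction.

Let $y=R+\kappa+\gamma\|\theta\|_\infty$. Comparing with $w=\log\beta+y+\log(1/b)$ and $w=\log\beta-y$ gives $\|\mathcal C\theta\|_\infty\le B+\gamma\|\theta\|_\infty$. So there is a unique fixed point, and it is bounded by $BH$.

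Finally, $|N_\tau|\le\kappa$. Hence a minimizer for either loss, increased by $\kappa$, satisfies (a) for the other loss. The two operators differ by at most $\kappa$, and their fixed points by at most $\kappa H$. ∎

For the fixed point, write $F_i(x)=\Pr(\theta_i(U)\le x)$. We will repeatedly use
$$\tau<F_i(x)\Rightarrow\theta_i(\tau)\le x,\qquad \tau>F_i(x)\Rightarrow\theta_i(\tau)>x,$$
and
$$G_i(x,\tau)=\mathbb E\,F_{i'}\Big(\frac{x-r-N_\tau}{\gamma}\Big). \tag{8}$$

### A.2 Proof of Lemma 3.5

For a unichain matrix $P$ and any vector $f$, the Poisson equation $Q+g\mathbf 1=f+PQ$ has a unique solution with $Q(i_0)=0$, and this solution is linear in $f$ [13, Ch. 8]. Since $c$ is bounded and continuous, Brouwer's theorem gives a solution of (4).

Suppose that $(\tilde g,\tilde Q)$ solves (4) up to error $\varepsilon$. Subtract the equations at a maximum and at a minimum of $Q-\tilde Q$. By (C2), $|g-\tilde g|\le\varepsilon$.

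If $\varepsilon=0$, the same subtraction shows that the sets of maximizers and minimizers are closed under $P$. Both contain $i_0$, so $Q-\tilde Q$ is constant. This argument also applies to the linearization of (4), which is therefore invertible once $Q(i_0)$ is fixed. The implicit function theorem gives smoothness.

If $V$ solves (1), then $W=V-Q_t-Hg(t)\mathbf 1$ satisfies
$$W-\gamma PW+t\big(c(V)-c(Q_t)\big)=-(1-\gamma)PQ_t .$$
Evaluating at the extrema of $W$ gives $\|W\|_\infty\le\|Q_t\|_\infty$.

For $t=\infty$, put $Q_\infty(s,a)=V_\infty(s)+\log\beta_{s,a}$ and
$$\rho=\bar r+PQ_\infty-Q_\infty-g(\infty)\mathbf 1 .$$
The requirement $\sum_a\beta_{s,a}\rho_{s,a}=0$ is a Poisson equation for $V_\infty$ under the behavior chain. Its gain is the stated $g(\infty)$, so we can choose $V_\infty$ to satisfy it.

For $t>\|\rho\|_\infty$, define
$$Q^{[t]}=Q_\infty+\log(1+\rho/t),\qquad\text{so that}\qquad t\,c(Q^{[t]})=\rho. \tag{9}$$
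Then $(g(\infty),Q^{[t]})$ solves (4) up to $O(1/t)$. Hence $g(t)\to g(\infty)$. ∎

### A.3 Proof of Theorem 3.6

By Helly's theorem, every subsequence has a further subsequence along which $\max_i\theta_i/H$ and $\min_i\theta_i/H$ converge, at continuity points, to nondecreasing functions $\overline u$ and $\underline u$. Take $\overline u$ right-continuous on $[0,1)$ and $\underline u$ left-continuous on $(0,1]$.

**Lemma A.2.** *Let $\psi$ be $C^1$ near $\tau_0$ with $\psi'(\tau_0)>0$, and let $h=g(\lambda\psi'(\tau_0))+\kappa(\frac12-\tau_0)$.*

*If $\overline u-\psi$ has a local maximum at $\tau_0$ relative to $[0,1)$, then $\overline u(\tau_0)\le h$. If $\underline u-\psi$ has a local minimum at $\tau_0$ relative to $(0,1]$, then $\underline u(\tau_0)\ge h$.*

*Proof.* Adding $(\tau-\tau_0)^2$ to $\psi$, we may assume that the maximum is strict. Put $t=\lambda\psi'(\tau_0)$, $k=H\psi'(\tau_0)$ and $Q=Q_t$, so that $\alpha k\to t$. Let $Q^n=Q$ if $t<\infty$, and $Q^n=Q^{[\alpha k]}$ otherwise. In both cases,
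$$Q^n\to Q,\qquad \alpha k\,c(Q^n)\to\bar r+PQ-Q-g(t)\mathbf 1. \tag{10}$$

Choose $(i_n,\tau_n)$ within $1/n$ of maximizing $\theta_i(\tau)-Q(i)-H\psi(\tau)$, over all $i$ and all $\tau>0$ in a small fixed neighborhood of $\tau_0$. Strictness gives $\tau_n\to\tau_0$. It also gives $x_n/H\to\overline u(\tau_0)$, where $x_n=\theta_{i_n}(\tau_n)-Q(i_n)$.

Uniformly for bounded $y$ with $\tau_n+y/k>0$, near-maximality gives $\theta_j(\tau_n+y/k)\le x_n+Q(j)+y+o(1)$ for all $j$. Consequently, uniformly for bounded $y$,
$$F_j\big(x_n+Q(j)+y\big)\ge\tau_n+\frac{y-o(1)}k .$$
This is trivial when the right side is nonpositive, which is why $\tau_0=0$ is allowed.

Fix $\varepsilon>0$ and set $w=\gamma x_n+Q^n+h+\varepsilon$. By (8) and (10),
$$k\big(G_i(w_i,\tau_n)-\tau_n\big)\ge Q(i)+g(t)+\varepsilon-\bar r_i-(PQ)_i-o(1)=\varepsilon-\alpha k\,c_i(w)-o(1).$$
For large $n$, Lemma A.1(a) gives $\theta_{i_n}(\tau_n)\le w_{i_n}$. That is, $(1-\gamma)x_n\le h+\varepsilon+o(1)$, proving the first claim.

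For the second claim, reverse the inequalities, replace $\varepsilon$ by $-\varepsilon$, and use Lemma A.1(b). The upper bound on $F_j$ is trivial when it is at least one, so $\tau_0=1$ is allowed. ∎

**Part (b).** For small $\delta,\eta>0$, define
$$\varphi(\tau)=g(\lambda)+\kappa/2+\eta\tau+L(\tau-1+2\delta)_+^2\qquad\text{on }[0,1-\delta],$$
with $L$ so large that $\varphi(1-\delta)>B$. A positive maximum of $\overline u-\varphi$ would lie in $[0,1-\delta)$ and contradict Lemma A.2. Letting $\delta,\eta\to0$ gives $\overline u\le g(\lambda)+\kappa/2$. The lower bound is symmetric.

**Test functions with corners.** Now let $0<\lambda<\infty$. Suppose that $\overline u-\varphi$ has a local maximum at $\tau_0\in[0,1)$, where $\varphi$ has finite positive one-sided derivatives $p_-$ and $p_+$. At $\tau_0=0$, set $p_-=p_+$. We claim that
$$\overline u(\tau_0)\le\max\big\{g(\lambda p):\min(p_-,p_+)\le p\le p_+\big\}+\kappa\big(\tfrac12-\tau_0\big). \tag{11}$$

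Replace $\varphi$ by the function with the same value at $\tau_0$, slope $\min(p_-,p_+)-\varepsilon$ to the left, and slope $p_++\varepsilon$ to the right. The local maximum becomes strict. Mollify this function. The mollifications give local maxima $\tau_m\to\tau_0$ with $\overline u(\tau_m)\to\overline u(\tau_0)$, and their slopes lie between the two chosen slopes. Applying Lemma A.2 and letting $\varepsilon\to0$ proves (11).

**Properties of $u$.** Let $x_*=g(t_*)$, and let $x_-$ and $x_+$ be the infimum and supremum of $g$ on $[t_*,\infty)$. By the intermediate value theorem, $T$ is finite and decreasing on $(x_-,x_*]$, and finite and increasing on $[x_*,x_+)$. For $x$ in the latter interval, $g\le x$ on $[t_*,T(x)]$.

It follows that $v$ is continuous and $v(1-)=x_+$. Since $u=v+\kappa(\frac12-\tau)$, the numbers $t_\pm=\lambda u'_\pm(\tau)$ equal the one-sided limits $T(v(\tau)\pm)$. The only exception is on a side where $v$ is flat. In that case there is an atom, so $\kappa=t_*=0$, and the number is $0$.

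In all cases $t_\pm\ge t_*$ and $g(t_\pm)=v(\tau)$. If $t_-<t_+$, then $v(\tau)\ge x_*$, so $g\le v(\tau)$ on $[t_*,t_+]$. Hence we always have
$$g\le v(\tau)\quad\text{on }[\min(t_-,t_+),\,t_+]. \tag{12}$$

**Part (a).** On $[0,1-\delta]$, take
$$\varphi(\tau)=u\big(\min(\tau+\delta,1-\delta)\big)+\eta\tau+L(\tau-1+2\delta)_+,$$
with $\lambda L\ge t_*$ and $\varphi(1-\delta)>B$. Suppose that $\overline u-\varphi$ has a positive maximum. It is attained at some $\tau_0<1-\delta$. Let $\omega_g$ be the modulus of continuity of $g$, which is uniformly continuous by Lemma 3.5.

If $\tau_0<1-2\delta$, then (11) and (12) give
$$\overline u(\tau_0)-\varphi(\tau_0)\le\omega_g(\lambda\eta)+\kappa\delta .$$
Otherwise, both slopes of $\varphi$ at $\tau_0$ are at least $t_*/\lambda$, and (11) gives
$$\overline u(\tau_0)-\varphi(\tau_0)\le x_+-v(1-\delta)+\kappa\delta .$$
Letting $\delta,\eta\to0$ yields $\overline u\le u$ on $(0,1)$.

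Replacing $\tau$ by $1-\tau$ and negating both the values and $g$ exchanges the two halves of Lemma A.2 and preserves the construction of $u$. Therefore $\underline u\ge u$. This proves convergence, which is locally uniform because the functions are monotone and $u$ is continuous. ∎

### A.4 A bound on the gaps

The following estimate is used in both remaining proofs. Assume $\gamma\ge\frac12$, and put
$$K_0=4B+1,\qquad \ell(x)=\sum_j\big[F_j(x+K_0)-F_j(x-K_0)\big].$$

**Lemma A.3.** *For large $n$, with $C$ independent of $\alpha$ and $\gamma$,*
$$|F_i(x)-F_j(x)|\le C\ell(x),\qquad \alpha|c_i(\theta(\tau))|\le C\ell(\theta_i(\tau)),\qquad \int_0^1|\theta_i-\theta_j|\,d\tau\le C .$$

*Proof.* We may assume $|x|\le BH$. Write $F$ and $\ell$ for their values at $x$. By (8), if $|y-x|\le\log(1/b)$, then $G_j(y,\tau)$ and $G_j(y-,\tau)$ are within $\ell$ of $(PF)_j$.

Let $\overline F=\max_jF_j$ and $A_i=\overline F-F_i$. We claim that
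$$(PA)_i\le(1+1/b)(A_i+\ell). \tag{13}$$
This is trivial if $F_i=0$. Otherwise take $0<\tau<F_i$, so that $\theta_i(\tau)\le x$, and write $c=c(\theta(\tau))$.

If $c_i>0$, then by (C3) each $j\sim i$ with $c_j<0$ has $\theta_j(\tau)\le x+\log(1/b)$. For these $j$, (3) gives $\alpha c_j\ge\tau-\overline F-\ell$. By (C1),
$$\alpha c_i\le(\overline F-\tau+\ell)/b .$$
This also holds if $c_i\le0$. Now (3) gives $\tau-\alpha c_i\le(PF)_i+\ell$, and letting $\tau\uparrow F_i$ proves (13).

Apply (13) along a path from a maximizer of $F$ to $i_0$. This gives $\overline F-F_{i_0}\le C\ell$. The same argument with $\tau\downarrow F_i$ and the other inequality in (3) gives $F_{i_0}-\min_jF_j\le C\ell$. This proves the first bound.

At $x=\theta_i(\tau)$ we have $|\tau-F_i(x)|\le\ell(x)$, so the second bound follows from the first and (3). For the third, $\int|\theta_i-\theta_j|\,d\tau=\int|F_i-F_j|\,dx$, and $\int\ell\,dx$ is $2K_0$ times the number of pairs. ∎

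### A.5 Proof of Theorem 3.7

Call $\tau$ *regular* if $v(\tau)$ is neither $g(t_*)$, nor $g(\infty)$, nor a critical value of $g$. The excluded values form a compact set, which is null by Sard's theorem. Since $\nu$ has a density, the regular levels form an open set of full measure. Near a regular level, $t(\cdot)$ is continuous and positive, and $\lambda u'=t(\cdot)$.

Fix a regular $\tau_0$, and put $t=t(\tau_0)$ and $u_0=u(\tau_0)$. Assume first that $g'(t)<0$. We choose small constants $\varepsilon,\eta,\delta$, in that order, and then take $n$ large.

Let $p^\pm=t\pm\eta$, so that $g(p^+)<g(t)<g(p^-)$. Define
$$D^\pm_i(x)=\frac{F_i(x)}\alpha-\frac{x-Q_{p^\pm}(i)}{p^\pm},\qquad W=[H(u_0-\delta),\,H(u_0+\delta)].$$
Fix $K\ge K_0$ exceeding $1+2\|Q_p\|_\infty$ for all $p\in[t/2,2t]$.

By Theorem 3.6, $F_i(Hy)\to u^{-1}(y)$ uniformly near $u_0$. For $x\in W$, let $N=N_{F_i(x)}$ and $x'=(x-r-N)/\gamma$. Then $F_i(x)=\tau_0+O(\delta)$, $|x'-x|\le K$, and
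$$x'-x=u_0-r-N+O(\delta). \tag{14}$$

**Step 1: a Harnack inequality.** Let $C_0=1+4t/b$. We claim that there is $\sigma>0$ with the following property. If $x\in W$ and $D^+_j\ge m$ on $[x-K,x+K]$ for all $j$, then
$$C_0\big(D^+_i(x)-m\big)\ge\mathbb E\big[D^+_{i'}(x')-m\big]+\sigma. \tag{15}$$

Write $p=p^+$, $Q=Q_p$ and $A=D_i^+(x)-m$. Suppose first that $pA<h\le1$. For $j\sim i$, the lower bound on $D_j^+$ gives
$$F_j\big(x+Q(j)-Q(i)+h\big)>F_i(x).$$
So for $\tau$ slightly above $F_i(x)$, we have $\theta_i(\tau)>x$ and $\theta_j(\tau)\le x+Q(j)-Q(i)+h$. Hence $1+c_i(\theta(\tau))\ge e^{-h}(1+c_i(Q))$, and so $c_i(\theta(\tau))\ge c_i(Q)-h/b$. If instead $pA\ge1$, this last bound holds with $h=pA$ by (C1).

Insert the bound in (3), and let $\tau\downarrow F_i(x)$ and then $h\downarrow pA$. We obtain
$$F_i(x)\ge\mathbb EF_{i'}(x')+\alpha\big(c_i(Q)-pA/b\big).$$
By (4), (14) and $u_0=g(t)+\kappa(\frac12-\tau_0)$, this becomes
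$$D_i^+(x)+pA/b\ge\mathbb ED^+_{i'}(x')+\frac{g(t)-g(p)-O(\delta)}p .$$
For small $\delta$, (15) follows.

The same argument with $\tau\uparrow F_i(x)$, using $e^h\le1+2h$, proves the claim with $-D^-$ in place of $D^+$.

**Step 2: locating the extrema.** Let $x_R$ be the right end of $W$. For $x\in W$ with $x\le H(u_0+\delta/2)$, put
$$m^+(x)=\inf_{j,\ z\in[x,x_R]}D_j^+(z),\qquad m^-(x)=\sup_{j,\ z\in[x,x_R]}D_j^-(z).$$
The function $D_j^\pm(Hy)/H$ converges uniformly to $u^{-1}(y)/\lambda-y/p^\pm$. For small $\delta$, this limit is strictly increasing for $p^+$ and strictly decreasing for $p^-$.

So neither extremum is approached in $[x_R-K,x_R]$. By Step 1, neither is approached in $[x+K,x_R-K]$. Both are therefore approached in $[x,x+K]$.

**Step 3: steering.** For each $i$, fix a nondegenerate compact interval $J_i$ in the support of $r+N_{\tau_0}$. Call a move from $(i,z)$ to $(j,z+u_0-\zeta)$ *ideal* if $P_{ij}>0$ and $\zeta\in J_i$.

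There is an integer $n_0$, independent of $\varepsilon\le1$, with the following property. Any $(i_1,z_1)$ and $(i_2,z_2)$ with $|z_1-z_2|\le K$ can be brought, in at most $n_0$ ideal moves each, to points $(i_0,z_1')$ and $(i_0,z_2')$ with $z_1'-z_2'=\varepsilon/2$. To see this, first move both to $i_0$, which leaves a bounded offset. Then move both repeatedly around the same cycle through $i_0$. At each step, the offset can be changed by any amount up to $\min_i|J_i|$ in either direction.

By compactness of $J_i$ and (14), for small $\delta$ the random step $(i,x)\to(i',x')$ reproduces any given ideal move to within $\varepsilon/(4n_0)$ with probability at least some $q_\varepsilon>0$. This constant does not depend on $\eta$, $\delta$ or $n$.

Wherever (15) applies, we can therefore follow an ideal move to this accuracy while multiplying $D^+-m$ by at most $2C_0/q_\varepsilon$. The same holds for $-D^-$. Following the two sequences of moves, we end with $0\le z_1'-z_2'\le\varepsilon$.

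**Step 4: oscillation decay.** Put $L=(n_0+2)K$, and define
$$a(x)=m^+(x)+\frac x{p^+},\qquad \omega(x)=m^-(x)+\frac{x}{p^-}-a(x).$$
For fixed $x$ and $z\in[x,x+3L]$, define
$$S_j(z)=\frac{F_j(z)}\alpha-a(x)-\frac{z-x-Q_t(j)}t .$$
Since $Q_p$ is smooth in $p$,
$$S_j(z)=D_j^+(z)-m^+(x)+O(\eta)=\omega(x)-\big(m^-(x)-D_j^-(z)\big)+O(\eta). \tag{16}$$

Let $\Delta^+=m^+(x+L)-m^+(x)$ and $\Delta^-=m^-(x)-m^-(x+L)$. Both are nonnegative, and
$$\omega(x+L)=\omega(x)-\Delta^+-\Delta^-+O(\eta). \tag{17}$$

By Step 2, there are points $(i_1,z_1)$ and $(i_2,z_2)$ with $z_1,z_2\in[x+L,x+L+K]$ such that
$$D^+_{i_1}(z_1)-m^+(x)\le\Delta^++\eta,\qquad m^-(x)-D^-_{i_2}(z_2)\le\Delta^-+\eta .$$
Steer them as in Step 3. They stay in $[x+K,x+2L]$, where Step 1 applies with the bounds $m^\pm(x)$.

Since $F_{i_0}$ is nondecreasing, $S_{i_0}(z_2')\le S_{i_0}(z_1')+\varepsilon/t$. By (16),
$$\omega(x)\le C_\varepsilon(\Delta^++\Delta^-+\eta)+\varepsilon/t,$$
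where $C_\varepsilon>1$ does not depend on $\eta$, $\delta$ or $n$. Combining this with (17) and taking $\eta$ small gives
$$\omega(x+L)-2\varepsilon/t\le(1-1/C_\varepsilon)\big(\omega(x)-2\varepsilon/t\big).$$

We have $\omega=O(H)$. Any $x$ with $|x/H-u_0|\le\delta/4$ is preceded in $W$ by order $H$ steps of length $L$. For these $x$ and large $n$, it follows that $\omega(x)\le3\varepsilon/t$. By (16), $|S_j|\le4\varepsilon/t$ on $[x,x+3L]$ for every $j$.

**Step 5: the gaps at regular levels.** Let $|u(\tau)-u_0|\le\delta/8$, and take $x=\theta_i(\tau)-L$. Define $y$ by $\tau/\alpha=a(x)+(y-x)/t$. On $[x,x+3L]$,
$$\Big|\frac t\alpha\big(F_j(z)-\tau\big)-\big(z-Q_t(j)-y\big)\Big|\le4\varepsilon .$$
Since $F_i(\theta_i(\tau)-)\le\tau\le F_i(\theta_i(\tau))$, we get $|\theta_i(\tau)-Q_t(i)-y|\le4\varepsilon$. The points $y+Q_t(j)\pm5\varepsilon$ then lie in $[x,x+3L]$. Evaluating there gives $|\theta_j(\tau)-Q_t(j)-y|\le5\varepsilon$. Thus, near $\tau_0$, the gap $\theta_i-\theta_j$ is within $9\varepsilon$ of $Q_t(i)-Q_t(j)$.

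If $g'(t)>0$, take $p^\pm=t\mp\eta$. Steps 1 and 3 are unchanged, and Steps 2, 4 and 5 apply with intervals extending to the left of $x$. Since $Q_{t(\tau)}$ is continuous at regular levels, the gaps converge uniformly on compact sets of regular levels.

**Step 6: the remaining levels.** Cover the remaining levels, including $0$ and $1$, by finitely many relatively open intervals of arbitrarily small total length. For one such interval with endpoints $\tau_1<\tau_2$, let $x_1=\min_j\theta_j(\tau_1)$ and $x_2=\max_j\theta_j(\tau_2)$. Take $x_1=-\infty$ if $\tau_1=0$, and $x_2=\infty$ if $\tau_2=1$. By Lemma A.3,
$$\int_{\tau_1}^{\tau_2}|\theta_i-\theta_j|\,d\tau\le\int_{x_1}^{x_2}|F_i-F_j|\,dx\le C\sum_k\big[F_k(x_2+K_0)-F_k(x_1-K_0)\big].$$
Since $u$ is continuous and strictly increasing, each bracket tends to $\tau_2-\tau_1$. By Fatou's lemma, the limiting gap obeys the same bound. These intervals therefore contribute arbitrarily little, and the theorem follows. ∎

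### A.6 Proof of Theorem 3.8

By compactness, it suffices to consider a sequence $\gamma_n\to1$, $\pi_n\to\pi$. Let $\underline\theta=\min_j\theta_j$. We first show that
$$\underline\theta(\tau_2)-\underline\theta(\tau_1)\to\infty\qquad\text{for all }0<\tau_1<\tau_2<1. \tag{18}$$

Let $\sigma^2>0$ be the least reward variance, and let $K=2\|Q_\infty\|_\infty+|g(\infty)|+R+1$. Put $\varphi(\tau)=Le^{A\tau}$, where we first choose $A\ge1$ large and then $L\ge2K$ large. The constants $C,C'$ below do not depend on $A$ or $L$.

With the notation (9), choose $(i_n,\tau_n)$ within $1/n$ of minimizing
$$\theta_j(\tau)-\varphi(\tau)-Q^{[\alpha\varphi'(\tau)]}(j)$$
over all $j$ and $\tau\in[\tau_1,1)$. Let $k=\varphi'(\tau_n)\in[AL,ALe^A]$ and $x_n=\theta_{i_n}(\tau_n)-Q^{[\alpha k]}(i_n)$. Near-minimality and monotonicity give $x_n=\underline\theta(\tau_1)+O(1)$. By Theorem 3.6(b), $(1-\gamma)x_n\to g(\infty)$.

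Suppose that $\varphi(\tau_n)\ge\varphi(\tau_1)+K$ for infinitely many $n$. For $|y|\le K$, the level
$$\tau(y)=\tau_n+A^{-1}\log(1+Ay/k)$$
satisfies $\varphi(\tau(y))=\varphi(\tau_n)+y$, so $\tau(y)\ge\tau_1$. Also $\varphi'(\tau(y))\ge k/2$. By near-minimality and (9), for large $n$,
$$F_j\big(x_n+Q_\infty(j)+y-C/k\big)\le\tau(y).$$
This is trivial when $\tau(y)\ge1$.

Set $w=x_n+Q^{[\alpha k]}+1/k$. By (8), for a suitable $C'$ and large $n$, we have $G_i(w_i,\tau_n)\le\mathbb E\,\tau(X)$, where
$$X=Q_\infty(i)+g(\infty)-r-Q_\infty(i')+C'/k .$$
Here $|X|\le K$, $\mathbb EX=-\rho_i+C'/k+o(1)$, and $\mathbb EX^2\ge\sigma^2$.

We have $\alpha c_i(w)=\rho_i/k$ by (9), and $\log(1+z)\le z-z^2/4$ for $|z|\le\frac12$. Hence, for large $A$,
$$G_i(w_i,\tau_n)+\alpha c_i(w)\le\tau_n+\frac{C'+1-A\sigma^2/4}{k^2}<\tau_n .$$
Lemma A.1(b) gives $\theta_{i_n}(\tau_n)\ge w_{i_n}=\theta_{i_n}(\tau_n)+1/k$, a contradiction.

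Thus $\varphi(\tau_n)<\varphi(\tau_1)+K$ for large $n$. Near-minimality now gives
$$\underline\theta(\tau_2)-\underline\theta(\tau_1)\ge L(e^{A\tau_2}-e^{A\tau_1})-K-C .$$
Since $L$ can be arbitrarily large, (18) follows.

Apply (18) on a fine grid of levels. This shows that $\sup_x\Pr(|\underline\theta(U)-x|\le D)\to0$ for each fixed $D$. By Lemma A.3 and Markov's inequality, $\Pr(\theta_j(U)-\underline\theta(U)>D)\le C/D$. Together, these facts give $\sup_x\ell(x)\to0$.

Since $\alpha$ is fixed, Lemma A.3 shows that $c(\theta(\tau))\to0$ uniformly in $\tau$. The theorem follows from the identity
$$\theta_i(\tau)-\theta_j(\tau)=\log\frac{\beta_i}{\beta_j}+\log\frac{1+c_i(\theta(\tau))}{1+c_j(\theta(\tau))}\qquad(i\sim j). \qquad∎$$
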